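# LIPSCHITZ REFORMULATION OF MULTIOBJECTIVE OPTIMIZATION PROBLEMS WITH HÖLDER STABLE EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective programs with equilibrium constraints in which the follower satisfies no rank condition, so that its response need not be Lipschitz. The leader's variable ranges over a cube of any dimension, and the follower's feasible sets are convex, uniformly bounded and strictly feasible. We assume that the response is unique and Hölder stable with exponent $\gamma$ under perturbations of the K-K-T system, and that the functions in this system are of class $C^k$ with $k\gamma>1$. We prove that the response becomes Lipschitz after composition with a Lipschitz homeomorphism of the cube, which can be taken arbitrarily close to the identity. The problem is thus equivalent to a Lipschitz multiobjective program. The stability and smoothness assumptions hold for strongly monotone followers with $C^3$ data, and then the Lipschitz constants are uniform along the interior point homotopy. Examples show that the conclusion can fail for $k\gamma<1$ and that "Lipschitz" cannot be replaced by "$C^1$".

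*2020 Mathematics Subject Classification.* Primary: 90C31, 90C33; Secondary: 90C29, 14P10.

*Key words and phrases.* Equilibrium constraints, multiobjective optimization, Lipschitz parametrization, Hölder stability, homotopy method.

## 1. Introduction

Let $X=[0,1]^n$. Consider maps $f:\mathbb R^{n+m}\to\mathbb R^p$, $g:\mathbb R^{n+m}\to\mathbb R^s$, $F:\mathbb R^{n+m}\to\mathbb R^m$ and $G:\mathbb R^{n+m}\to\mathbb R^l$, where $f$ and $g$ are locally Lipschitz. Our subject is the multiobjective optimization problem with equilibrium constraints (MOPEC)

$$\min\ f(x,y)\qquad\text{s.t.}\quad x\in X,\quad g(x,y)\le0,\quad y\in S(x). \tag{1}$$

The leader chooses $x$. The follower has the feasible set $Y(x)=\{y:G(x,y)\le0\}$ and answers with a point of

$$S(x)=\{y\in Y(x):F(x,y)^T(y'-y)\ge0\ \text{ for all }y'\in Y(x)\}.$$

Such models occur in transportation, economics and design [12, 18], and optimality conditions for several objectives are given in [16, 25]. Solution methods usually replace (1) by an ordinary program. Implicit programming [12, 18] substitutes the follower's response for $y$ and needs this response to be Lipschitz. Smoothing methods [5] perturb the complementarity conditions. Zhang, Zhang and Liu [29] applied a combined homotopy to the smoothed MOPEC under a full rank condition and a normal cone condition, and asked for assumptions that are weaker and easier to verify. In both approaches the regularity of the feasible set comes from a rank condition.

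The role of such conditions has been studied for a long time. In 1980, Robinson [23] obtained a Lipschitz response from linear independence and a strong second order condition. In 1982, he gave a strongly convex quadratic program with polynomial data and a Slater point whose solution is not Lipschitz [24]. In 1995, Liu [11] and Ralph and Dempe [22] weakened linear independence to the Mangasarian–Fromovitz and constant rank conditions. Without a rank condition, a strongly monotone follower still has a Hölder continuous response [26]. See [14] for a recent account.

This leaves open whether the loss of Lipschitz continuity belongs to the problem or only to the coordinates used for the leader's decision. For $n=1$, a change of variable removes it exactly when the graph of the response has finite length. Parusiński and Rainer proved finite length for the roots of polynomials with sufficiently smooth coefficients [19], and in 2026 they studied the resulting Lipschitz reparametrization [20]. For $n\ge2$, arc length is no longer available. If the response is continuous and semialgebraic, the triangulation theorems of Ohmoto and Shiota [17] and Pawłucki [21] give even a differentiable parametrization. These theorems do not extend to smooth data (Example 5.6), and we know of no earlier result on Lipschitz reparametrization by a homeomorphism for smooth data and $n\ge2$.

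In this paper we show that a change of the leader's variable restores Lipschitz continuity in every dimension. We assume convex, uniformly bounded and strictly feasible sets $Y(x)$, a unique response that is Hölder stable with exponent $\gamma$, and K-K-T data of class $C^k$ with $k\gamma>1$. Theorem 4.4 then gives a homeomorphism $\varphi$ of $X$ such that $\varphi$ and the response composed with $\varphi$ are both Lipschitz. No rank condition, strict complementarity or uniqueness of multipliers is required. This is an existence theorem, and we do not claim that $\varphi$ can be computed efficiently.

The homeomorphism is an infinite composition of resolvents of nearly monotone maps, in the spirit of Minty's parametrization [15]. We also borrow Yomdin's method of replacing smooth data by Taylor polynomials at each scale [27, 28], derivative estimates for semialgebraic maps from [8, 10], and Kurdyka's use of a curve of extremal points to estimate a gradient [9]. The new steps are Lemmas 4.1 and 4.2 and their iteration over the scales.

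Section 2 states the assumptions and gives sufficient conditions for them. Section 3 contains the semialgebraic tools. The reformulation is proved in Section 4. Section 5 gives consequences and examples, and Section 6 concludes.

## 2. Preparation

**Assumption 1.**

(A1) $F$ is continuous and $G$ is continuously differentiable. For every $x\in X$, the functions $G_i(x,\cdot)$ are convex and $G(x,y)<0$ for some $y$. The union of the sets $Y(x)$, $x\in X$, is bounded.

For $t\in[0,1]$, $\xi\in\mathbb R^m$ and $\omega\in\mathbb R^l$, consider the system

$$F(x,y)+\nabla_yG(x,y)u=\xi,\qquad u\ge0,\quad G(x,y)\le\omega,\quad U(G(x,y)-\omega)+te=0, \tag{2}$$

where $U=\operatorname{diag}(u)$ and $e=(1,\dots,1)^T$. We call (2) *unperturbed* if $\xi=0$ and $\omega=0$. The unperturbed system is the follower's K-K-T system for $t=0$ and the homotopy equation used in [29] for $t>0$.

**Lemma 2.1.** *Let (A1) hold. The unperturbed system has a solution for every $(x,t)\in X\times[0,1]$, and there is $R_0$ such that all these solutions satisfy $|y|,|u|\le R_0$. For $t=0$ their $y$-components form $S(x)$.*

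*Proof.* For $t=0$, existence follows from Brouwer's theorem, and the description of $S(x)$ is the K-K-T theorem under Slater's condition.

For $t>0$, let $B(y)=-t\sum_i\log(-G_i(x,y))$, with value $+\infty$ unless $G(x,y)<0$. This function is closed, proper and convex. Hence $y\mapsto\operatorname{prox}_B(y-F(x,y))$ is a continuous self-map of $Y(x)$. A fixed point solves the system with $u_i=-t/G_i(x,y)$.

By compactness there is $\nu>0$ such that every $x\in X$ has a point $\bar y$ with $G(x,\bar y)\le-\nu e$. For any solution, convexity gives

$$-\nu\textstyle\sum_iu_i\ \ge\ u^TG(x,\bar y)\ \ge\ -lt-F(x,y)^T(\bar y-y),$$

which bounds $u$. ∎

Let $T$ be either $\{0\}$ or $[0,1]$. The first choice suffices for problem (1), and the second covers the whole homotopy. For noninteger $k$, class $C^k$ means that the derivatives of order $\lfloor k\rfloor$ are locally Hölder with exponent $k-\lfloor k\rfloor$.

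**Assumption 2.**

(A2) There are $c_0>0$ and $\gamma_1,\gamma_2\in(0,1]$ with the following property. Let $(x,t)\in X\times T$, let $(y,u)$ solve the unperturbed system, and let $(y',u')$ solve (2) with $|y'|,|u'|\le R_0+1$ and $|\xi|,|\omega|\le1$. Then

$$|y'-y|\le c_0\left(|\xi|^{\gamma_1}+|\omega|^{\gamma_2}\right).$$

(A3) $F$ and $\nabla_yG$ are of class $C^{k_1}$ and $G$ is of class $C^{k_2}$, where $k_1\gamma_1>1$ and $k_2\gamma_2>1$.

By (A2), the $y$-component of an unperturbed solution is unique. We denote it by $y_t(x)$. Nothing is assumed about the stability of $u$.

**Proposition 2.2.** *Let (A1) hold. Then (A2) and (A3) hold in each of the following cases.*

(a) *$T=[0,1]$, there are $\mu>0$ and $\kappa\ge2$ such that*
$$(F(x,y')-F(x,y))^T(y'-y)\ge\mu|y'-y|^\kappa\qquad(x\in X,\ \ |y|,|y'|\le R_0+1),$$
*and $F\in C^{k-1}$, $G\in C^k$ for some $k>\kappa$. Here $\gamma_1=1/(\kappa-1)$ and $\gamma_2=1/\kappa$.*

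(b) *$F$ and $G$ are real analytic, and the $y$-component of an unperturbed solution is unique for all $(x,t)\in X\times T$.*

*Proof.* (a) We omit $x$ from the notation. The slacks $\lambda=-G(y)$ and $\lambda'=\omega-G(y')$ are nonnegative and satisfy $u_i\lambda_i=u_i'\lambda_i'=t$. Hence $(u-u')^T(\lambda-\lambda')\le0$. Convexity gives

$$u^T(G(y')-G(y))\ge-F(y)^T(y'-y),\qquad u'^T(G(y)-G(y'))\ge(F(y')-\xi)^T(y'-y).$$

Add these inequalities and use $G(y')-G(y)=\lambda-\lambda'+\omega$. We obtain

$$\mu|y'-y|^\kappa\le|\xi|\,|y'-y|+|u-u'|\,|\omega|,$$

which implies (A2). Condition (A3) holds with $k_1=k-1$ and $k_2=k$.

(b) The tuples $(x,t,y,u,y',u',\xi,\omega)$ admitted in (A2) form a compact semianalytic set. On this set $|y'-y|$ vanishes wherever $|\xi|+|\omega|$ does. So (A2) is the Łojasiewicz inequality [1], and (A3) holds for large $k_1,k_2$. ∎

**Remark 1.** Case (a) with $\kappa=2$ covers every follower satisfying (A1) with $F\in C^2$, $G\in C^3$ and $F(x,\cdot)$ strongly monotone uniformly in $x$.

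## 3. Some definitions and properties

We write $\nabla^i$ for the derivative of order $i$, $\partial_\tau$ for the derivative in direction $\tau$, and $\operatorname{Lip}$ for the Lipschitz constant. Cubes are parallel to the axes. The letter $C$ denotes constants that may change from line to line.

**Definition 3.1.** A semialgebraic set has *complexity at most $D$* if it lies in a space of dimension at most $D$ and is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The coefficients are arbitrary. The complexity of a map is that of its graph.

In the following standard facts, "bounded" means bounded in terms of the complexity of the given objects and of the formula or integer $r$ involved. The uniformity comes from treating the coefficients as parameters.

**Lemma 3.2** (see [2, 4])**.**

(a) *A set defined from semialgebraic sets by a first order formula with arbitrary real parameters is semialgebraic of bounded complexity.*

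(b) *A semialgebraic set-valued map with nonempty values has a semialgebraic selection of bounded complexity, not necessarily continuous.*

(c) *A semialgebraic set has a partition into a bounded number of $C^r$ cells of bounded complexity, on which given semialgebraic maps are $C^r$. In one variable, the components of these maps can also be made monotone on each cell.*

(d) *A nonempty semialgebraic set $Z\subset\mathbb R^d$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$ and $\dim\partial Z<d$.*

The next notion is a local form of Yomdin's semialgebraic approximation [28].

**Definition 3.3.** A map $v$ from a cube to $\mathbb R^m$ is *tame of order $K$ with constant $D$* if the following holds. For every point $x^0$ of the cube and every $0<\delta\le1/D$, there is a semialgebraic set $\Sigma$ of complexity at most $D$ such that

$$\{(x,v(x)):|x-x^0|\le\delta,\ |v(x)-v(x^0)|\le\delta\}\ \subset\ \Sigma\ \subset\ \{(x,y):|y-v(x)|\le D\delta^K\}.$$

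**Lemma 3.4.** *Let (A1)–(A3) hold and put $K=\min\{k_1\gamma_1,k_2\gamma_2\}$. The maps $y_t$, $t\in T$, are Hölder continuous and tame of order $K$, with exponents and constants independent of $t$. If $T=[0,1]$, the same two properties hold for the map $(x,t)\mapsto y_t(x)$ on $[0,1]^{n+1}$.*

*Proof.* Let $(y,u)$ be an unperturbed solution at $(x,t)$, with slack $\lambda=-G(x,y)$. For $t'\in T$ define $u',\lambda'\ge0$ by $u_i'-\lambda_i'=u_i-\lambda_i$ and $u_i'\lambda_i'=t'$. The quadratic formula gives

$$|u_i'-u_i|=|\lambda_i'-\lambda_i|\le|t-t'|^{1/2}.$$

Thus $(y,u')$ solves (2) at $(x',t')$ with $|\xi|,|\omega|\le C(|x-x'|+|t-t'|^{1/2})$. Hölder continuity follows from (A2) for nearby points and from boundedness for the others.

Now fix $(x^0,t^0)$, put $y^0=y_{t^0}(x^0)$, and let $\delta$ be small. Let $\tilde F,\tilde J,\tilde G$ be the Taylor polynomials of $F,\nabla_yG,G$ at $(x^0,y^0)$, of degrees $\lfloor k_1\rfloor,\lfloor k_1\rfloor,\lfloor k_2\rfloor$. Let $\Sigma$ consist of the points $(x,t,y)\in X\times T\times\mathbb R^m$ with $|x-x^0|,|y-y^0|\le\delta$ for which there are $u,\lambda\ge0$ satisfying

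$$|u|\le R_0,\qquad U\lambda=te,\qquad|\tilde F+\tilde Ju|\le C_1\delta^{k_1},\qquad|\tilde G+\lambda|\le C_1\delta^{k_2}.$$

This set has bounded complexity. If $C_1$ is large, Taylor's theorem shows that it contains the required part of the graph. Conversely, each point of $\Sigma$ gives a solution of (2) with $|\xi|\le C\delta^{k_1}$ and $|\omega|=|G+\lambda|\le C\delta^{k_2}$. Hence $|y-y_t(x)|\le C\delta^K$ by (A2). For a single map $y_t$, take the section of $\Sigma$ at $t$. ∎

The following lemma is a uniform version of estimates in [8, 10].

**Lemma 3.5.** *Let $r\ge2$, $1\le d<n$, and let $Z\subset X$ be semialgebraic of dimension at most $d$. Then $Z$ is the union of a set of dimension less than $d$ and at most $C$ sets, called sheets, all of complexity at most $C$. After a permutation of coordinates, each sheet is the graph of a $C^r$ map $\zeta:O\to\mathbb R^{n-d}$ on an open set $O\subset\mathbb R^d$, and*

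$$|\nabla^i\zeta(a)|\le C\operatorname{dist}(a,\partial O)^{1-i}\qquad(1\le i\le r). \tag{3}$$

*The constant $C$ depends only on $n$, $r$ and the complexity of $Z$.*

*Proof.* Discard the $C^1$ cells of $Z$ of dimension less than $d$. Every $d$-plane is a graph of bounded slope over some coordinate $d$-plane, as one sees by choosing a largest minor. Partition each remaining cell according to a coordinate plane that serves for its tangent plane. Decompose each part into $C^1$ cells with these coordinates placed first. The cells of dimension $d$ are then graphs over open sets, with $|\nabla\zeta|\le C$.

Remove a closed set of lower dimension from $O$, so that $\zeta$ is $C^{r+1}$ and all partial derivatives of its components up to order $r+1$ have locally constant sign. A partial derivative $\beta$ of order at most $r-1$ is then convex or concave on each coordinate segment in $O$. With $\Delta=\operatorname{dist}(a,\partial O)$, this gives

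$$|\partial_j\beta(a)|\le4\Delta^{-1}\sup\{|\beta(a')|:|a'-a|\le\Delta/2\}.$$

Induction on $i$ proves (3). ∎

We also need cutoff functions whose complexity does not depend on their scale.

**Lemma 3.6.** *Let $O\subset\mathbb R^d$ be bounded, open and semialgebraic, and let $R>0$. There is a semialgebraic $C^r$ function $\chi:\mathbb R^d\to[0,1]$ of complexity at most $C$ such that*

(a) *$\chi$ is supported in $\{a\in O:\operatorname{dist}(a,\partial O)\ge R\}$;*

(b) *$|\nabla^i\chi|\le CR^{-i}$ for $i\le r$;*

(c) *the set $\{a\in O:\chi(a)\ne1\}$ contains no ball of radius $CR$.*

*The constant $C$ depends only on $d$, $r$ and the complexity of $O$.*

*Proof.* The product $q$ of the nonzero polynomials describing $O$ vanishes on $\partial O$. For multi-indices $\nu\ne0$, put $q_\nu=R^{|\nu|}\partial^\nu q/q$ where $q\ne0$, and let $\Theta=\sum_\nu q_\nu^2$. Choose $c>0$, depending only on $d$ and $\deg q$, so that $\Theta(a)\le2c$ implies $\sum_\nu|q_\nu(a)|\le\frac12$. By Taylor's formula, $q$ then has no zero within distance $R$ of $a$.

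Let $\vartheta:\mathbb R\to[0,1]$ be a piecewise polynomial $C^r$ function that equals $1$ on $(-\infty,c]$ and $0$ on $[2c,\infty)$. Put $\chi=\vartheta(\Theta)$ on $O\setminus q^{-1}(0)$ and $\chi=0$ elsewhere. Then $\chi$ vanishes within distance $R$ of $q^{-1}(0)$, so it is $C^r$ and satisfies (a). The identities $R\,\partial_jq_\nu=q_{\nu+e_j}-q_\nu q_{e_j}$ give (b).

Finally, take a closed ball of radius $R'$ in $O$ and a point of it where $|q|$ is largest. By the equivalence of norms on polynomials of bounded degree, $|q_\nu|\le C(R/R')^{|\nu|}$ at that point. So $\chi=1$ there if $R'/R$ is large enough, which proves (c). ∎

## 4. Main results

Put $N=3(2^{n+1}-1)$. It matters below that this exponent depends only on $n$ and not on any complexity.

A Lipschitz semialgebraic function of small amplitude can be steep only in thin layers, and only across them. The first lemma builds a small, nearly convex function whose curvature dominates this steepness.

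**Lemma 4.1.** *For all $D$ and $r\ge2$ there are $C,\varepsilon_0>0$, depending only on $n,D,r$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $w:X\to\mathbb R$ be semialgebraic of complexity at most $D$, with $\operatorname{Lip}w\le1$ and $|w|\le\varepsilon^N$. Then there is a semialgebraic $C^r$ function $\psi$ on $\mathbb R^n$, of complexity at most $C$ and supported in $[-1,2]^n$, such that for all unit vectors $\tau$*

$$|\nabla\psi|\le C\varepsilon,\qquad|\nabla^i\psi|\le C\varepsilon^{-Ni}\quad(i\le r),\qquad\partial_\tau^2\psi\ge-C\varepsilon \tag{4}$$

*on $\mathbb R^n$, and*

$$\partial_\tau^2\psi\ge(\partial_\tau w)^2-C\varepsilon \tag{5}$$

*at every interior point of $X$ where $w$ is differentiable.*

*Proof.* Extend $w$ to $\mathbb R^n$ by composing it with the projection onto $X$. Define

$$\rho_{-1}=1,\qquad R_d=\varepsilon\rho_{d-1},\qquad\rho_d=\varepsilon R_d^2\qquad(0\le d\le n).$$

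Then $\rho_n=\varepsilon^N$, so $|w|\le\rho_d$ for all $d$. The number $\varepsilon$ enters the definitions below only as a real parameter. Hence all complexities and constants are independent of it.

*Step 1: the layers.* We construct compact semialgebraic sets $Z_d\subset X$ of bounded complexity with $\dim Z_d\le d$, starting from $Z_n=X$.

Suppose that $Z_d$ is given, $d\ge1$, and decompose it by Lemma 3.5. For $d=n$, the only sheet is the open cube, and the quantities $\zeta$ and $b$ below are absent. Let $A\ge1$ be a constant with $|\nabla\zeta|\le A-1$ on all sheets. Fix a sheet $\Gamma$, the graph of $\zeta:O\to\mathbb R^{n-d}$. In its coordinates write $x=(a,\hat x)$, and put

$$b(x)=\hat x-\zeta(a),\qquad W(a,b)=w(a,\zeta(a)+b)\qquad(a\in O).$$

The function $W$ is $1$-Lipschitz in $b$. Let $\chi$ be given by Lemma 3.6 for $O$ and $R_d$, and put $B_0=\{a\in O:\chi(a)\ne1\}$. For $1\le i\le d$, let $B_i$ be the set of $a\in O$ for which there is $b$ with $|b|\le A\rho_d$ such that $\partial_{a_i}W(a,b)$ exists and exceeds $\varepsilon$ in modulus.

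Suppose that $B_i$, $i\ge1$, contains a segment $J$ parallel to the $i$-th axis. Select such a point $b=\beta(a)$ semialgebraically on $J$. Apart from finitely many points, $J$ is the union of a bounded number of intervals on which $W(a,\beta(a))$ and the components of $\beta$ are $C^1$ and monotone. On these intervals

$$\varepsilon<\Big|\frac d{da_i}W(a,\beta(a))\Big|+\Big|\frac{d\beta}{da_i}\Big|.$$

Since $|W|\le\rho_d$ and $|\beta|\le A\rho_d$, integration gives $\varepsilon\operatorname{length}(J)\le C\rho_d$. Together with Lemma 3.6(c), this yields a constant $C_1$ such that

$$\text{none of }B_0,\dots,B_d\text{ contains a ball of radius }C_1R_d. \tag{6}$$

Put $E_\Gamma=\partial O\cup\partial B_0\cup\dots\cup\partial B_d$. Let $Z_{d-1}$ be the union of the closure of the lower dimensional part of $Z_d$ and the sets $\{(a,\hat x)\in\overline\Gamma:a\in E_\Gamma\}$, taken over all sheets. By Lemma 3.2(d), $\dim Z_{d-1}\le d-1$.

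The set $Z_0$ has a bounded number of points. We regard them as sheets with no variable $a$ and with $\chi=1$.

*Step 2: the gradient is nearly normal to a sheet.* Let $x$ be an interior point of $X$ at which $w$ is differentiable. Let $d$ be the least index with $\operatorname{dist}(x,Z_d)\le\rho_d$. We claim that some sheet of $Z_d$ satisfies

$$\chi(a)=1,\qquad|b(x)|\le A\rho_d,\qquad|\partial_\tau w(x)|\le\sqrt n\,\varepsilon+|\partial_\tau b(x)|. \tag{7}$$

This is clear for $d=0$. For $d\ge1$, let $x^*$ be a point of $Z_d$ nearest to $x$. Then $\operatorname{dist}(x^*,Z_{d-1})\ge\rho_{d-1}/2$, so $x^*=(a^*,\zeta(a^*))$ lies on a sheet $\Gamma$.

Put $\Delta=\operatorname{dist}(a^*,E_\Gamma)$. The open ball of radius $\Delta$ about $a^*$ lies in $O$. The graph of $\zeta$ over a radius that ends on $E_\Gamma$ has length at most $A\Delta$ and converges to a point of $Z_{d-1}$. Hence $\Delta\ge\rho_{d-1}/(2A)$. For small $\varepsilon$, it follows that $a$ lies in this ball, that $|b(x)|\le A\rho_d$, and that

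$$\operatorname{dist}(a,E_\Gamma)\ge\frac{\rho_{d-1}}{4A}=\frac{R_d}{4A\varepsilon}>C_1R_d.$$

If $a$ belonged to some $B_i$, then so would the ball of radius $C_1R_d$ about $a$, contrary to (6). Therefore $\chi(a)=1$ and $|\partial_{a_i}W(a,b(x))|\le\varepsilon$ for all $i$. The chain rule for $w(x)=W(a,b(x))$ completes the proof of (7).

*Step 3: the function $\psi$.* For a sheet $\Gamma$ of $Z_d$, write $\rho=\rho_d$ and $R=R_d$, and put $\theta(b)=(\rho^2+|b|^2)^{1/2}$. This function is convex, and $|\nabla^i\theta|\le C\rho^{1-i}$ for $1\le i\le r$. With $A_1=2(1+A^2)^{3/2}$, we have $A_1\rho\nabla^2\theta(b)\succeq2I$ for $|b|\le A\rho$. Define

$$\psi_\Gamma(x)=A_1\rho\,\chi(a)\,\theta(b(x)),$$

with value zero for $a\notin O$. By (3) and Lemma 3.6(a), $|\nabla^ib|\le CR^{1-i}$ for $1\le i\le r$ when $a$ is in the support of $\chi$. Thus $\psi_\Gamma$ is $C^r$, and on $[-1,2]^n$

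$$|\psi_\Gamma|+|\nabla\psi_\Gamma|\le C\rho/R,\qquad|\nabla^i\psi_\Gamma|\le C\rho^{-i},$$

$$\partial_\tau^2\psi_\Gamma=A_1\rho\,\chi\,(\partial_\tau b)^T\nabla^2\theta(b)\,\partial_\tau b+O(\rho R^{-2}).$$

Here $\rho R^{-2}=\varepsilon$. The first term on the right is always nonnegative. Where (7) holds, it is at least $2|\partial_\tau b|^2\ge(\partial_\tau w)^2-2n\varepsilon^2$.

Let $\chi_0$ be a fixed piecewise polynomial $C^r$ function with values in $[0,1]$, equal to $1$ on $X$ and supported in $[-1,2]^n$. The number of sheets of $Z_0,\dots,Z_n$ is bounded, so $\psi=\chi_0\sum_\Gamma\psi_\Gamma$ satisfies (4) and (5). ∎

For $\Lambda\ge1$ put $X_\Lambda=[0,\Lambda]^n$. A map on $X_\Lambda$ has *complexity at most $D$ at scale $\delta$* if its restriction to every subcube of side at most $\delta$ is semialgebraic of complexity at most $D$.

The next lemma flattens a steep map of small amplitude. The scale $\rho$ at which the change of variable is smooth does not depend on the exponent $M$ that measures the steepness.

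**Lemma 4.2.** *For all $D$, $r\ge2$ and integers $M\ge1$ there are $C,\varepsilon_0>0$, depending only on $n,m,D,r,M$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1$ and $\rho=\varepsilon^{13N}\delta$. Let $w:X_\Lambda\to\mathbb R^m$ have complexity at most $D$ at scale $\delta$, with $|w|\le\rho$ and $\operatorname{Lip}w\le\varepsilon^{-M}$. Then there is a $C^r$ diffeomorphism $\sigma$ of $X_\Lambda$, mapping each face onto itself, such that*

$$\operatorname{Lip}(w\circ\sigma)\le\varepsilon,\qquad\operatorname{Lip}\sigma\le1+C\varepsilon,\qquad\operatorname{Lip}\sigma^{-1}\le(\delta/\rho)^{M+1},$$

$$|\sigma-\mathrm{id}|\le\delta,\qquad|\nabla^i\sigma|\le C\rho^{1-i}\quad(1\le i\le r).$$

*Moreover, $\sigma$ fixes all points at distance more than $C\delta$ from the support of $w$.*

*Proof.* We first show how to reduce a bound $\operatorname{Lip}w\le L$, where $L\ge1$, by the factor $\varepsilon$.

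Divide $X_\Lambda$ into equal cubes $Q=x_Q+\delta'X$ with $\delta/2\le\delta'\le\delta$. The components of $x\mapsto w(x_Q+\delta'x)/(L\delta')$ are $1$-Lipschitz on $X$ and bounded by $\varepsilon^{4N}$. Apply Lemma 4.1 to each of them, with $\varepsilon^4$ and $r+1$ in place of $\varepsilon$ and $r$. Call the sum of the resulting functions $\hat\psi_Q$, and put

$$\psi_Q(x)=\delta'^2\,\hat\psi_Q\big((x-x_Q)/\delta'\big).$$

If $w$ vanishes on $Q$, take $\psi_Q=0$.

Let $\psi$ be the sum of the functions $\psi_Q\circ\pi$, where $Q$ runs over the cubes and $\pi$ runs over the group generated by the reflections in the facets of $X_\Lambda$. At most $4^n$ of the supports contain any given point. By symmetry, the normal derivative of $\psi$ vanishes on the hyperplane of each facet. Put

$$P=\mathrm{id}+\varepsilon^{-3}\nabla\psi.$$

By (4), the derivative of $P$ is symmetric and at least $(1-C\varepsilon)I$. So $P$ is a $C^r$ diffeomorphism of $\mathbb R^n$. Its $j$-th component is strictly increasing in $x_j$ and equals $x_j$ when $x_j\in\{0,\Lambda\}$. Hence $P$ maps $X_\Lambda$ and each of its faces onto itself.

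Integrate (5), and (4) for the other terms, along the segment from $x'$ to $x$ in $X_\Lambda$. The Cauchy–Schwarz inequality gives

$$(P(x)-P(x'))^T(x-x')\ge(1-C\varepsilon)|x-x'|^2+\varepsilon^{-3}L^{-2}|w(x)-w(x')|^2. \tag{8}$$

This holds first for almost all pairs $(x,x')$, and then for all pairs by continuity. For $\sigma_0=P^{-1}$ and small $\varepsilon$, inequality (8) yields

$$\operatorname{Lip}\sigma_0\le1+C\varepsilon,\qquad\operatorname{Lip}(w\circ\sigma_0)\le\sqrt2\,\varepsilon^{3/2}L\le\varepsilon L.$$

From (4) we also have $|\sigma_0-\mathrm{id}|\le C\varepsilon\delta$ and

$$|\nabla^iP|\le C\varepsilon^{-3-4N(i+1)}\delta^{1-i}\qquad(1\le i\le r).$$

Thus $\operatorname{Lip}P\le\delta/\rho$, and $|\nabla^iP|\le C\rho^{1-i}$ for $2\le i\le r$. The higher derivatives of $\sigma_0$ are universal polynomials in $\nabla\sigma_0$ and in $\nabla^2P,\dots,\nabla^rP$ evaluated at $\sigma_0$. After rescaling both variables by $\rho$, all these quantities are bounded. Hence $|\nabla^i\sigma_0|\le C\rho^{1-i}$ for $1\le i\le r$.

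The map $P$ has bounded complexity at scale $\delta$ and moves points by at most $\delta$. So $\sigma_0$ and $w\circ\sigma_0$ also have bounded complexity at scale $\delta$, and still $|w\circ\sigma_0|\le\rho$. We can therefore repeat the construction with $w\circ\sigma_0$ in place of $w$.

Perform it $M+1$ times, for $L=\varepsilon^{-M},\varepsilon^{-M+1},\dots,1$, and let $\sigma$ be the composition of the maps obtained. Bounds of the form $C\rho^{1-i}$ are preserved under composition, with a larger $C$, as rescaling by $\rho$ again shows. Each factor is the identity at distance more than $C\delta$ from the support of the map to which it is applied. All the assertions follow. ∎

**Theorem 4.3.** *Let $v:X\to\mathbb R^m$ be tame of order $K>1$ with constant $D$, and suppose that $|v(x)-v(x')|\le D|x-x'|^\gamma$ for some $\gamma\in(0,1]$. For every $\eta\in(0,1]$ there is a homeomorphism $\varphi$ of $X$, mapping each face onto itself, such that*

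$$\operatorname{Lip}\varphi\le1+\eta,\qquad|\varphi-\mathrm{id}|\le\eta,\qquad\operatorname{Lip}(v\circ\varphi)\le L,$$

*where $L$ depends only on $n,m,\gamma,K,D,\eta$. The inverse of $\varphi$ is Hölder continuous, and $\varphi$ fixes all points at distance more than $\eta$ from the support of $v$.*

*Proof.* *Step 1: parameters.* Choose $\alpha\in(0,\frac12]$ and integers $r\ge2$ and $M$ with

$$(1+2\alpha)^2<K,\qquad\frac{\alpha r}3\ge\frac K\gamma,\qquad\frac{\alpha M}{13N}>\frac K\gamma.$$

For a small $\delta_0>0$, to be fixed later, put

$$\delta_{j+1}=\delta_j^{1+2\alpha},\qquad\varepsilon_j=\delta_j^{\alpha/(13N)},\qquad\rho_j=\varepsilon_j^{13N}\delta_j=\delta_j^{1+\alpha}.$$

Choose $\Lambda\ge1$ with $D\Lambda^{-\gamma}\le\delta_1$, and replace $v$ by $x\mapsto v(x/\Lambda)$ on $X_\Lambda$. The hypotheses remain true with the same constants. In addition,

$$|v(x)-v(x')|\le\delta_1|x-x'|^\gamma\le|x-x'|+\delta_1.$$

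All constants $C$ below depend only on $n,m,\gamma,K,D$. In particular, they are independent of $j$, $\delta_0$ and $\Lambda$.

We construct $C^r$ diffeomorphisms $\varphi_j$ of $X_\Lambda$, preserving its faces, and numbers $\ell_j\le1+\eta$ such that

$$\operatorname{Lip}\varphi_j\le\ell_j,\qquad|\nabla^i\varphi_j|\le\delta_j^{(1-\alpha/3)(1-i)}\quad(2\le i\le r), \tag{9}$$

and such that every component $V_\nu$ of $V=v\circ\varphi_j$ satisfies

$$|V_\nu(z)-V_\nu(z')|\le\ell_j|z-z'|+\delta_{j+1}. \tag{10}$$

These conditions hold for $\varphi_0=\mathrm{id}$ and $\ell_0=1$. Assume them for some $j$, and write $\delta=\delta_j$ and $\varepsilon=\varepsilon_j$.

*Step 2: a semialgebraic approximation.* Divide $X_\Lambda$ into equal cubes of side between $\delta/2$ and $\delta$. Take one of them, with center $z^0$. Let $\tilde\varphi$ be the Taylor polynomial of $\varphi_j$ at $z^0$ of degree $r-1$, followed by the projection onto $X_\Lambda$. On this cube, (9) and the Hölder condition give

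$$|\tilde\varphi-\varphi_j|\le C\delta^{1+\alpha(r-1)/3}\le C\delta^{K/\gamma},\qquad|v\circ\tilde\varphi-V|\le C\delta^K.$$

Put $x^0=\varphi_j(z^0)$. By (9) and (10), both $|\tilde\varphi(z)-x^0|$ and $|v(\tilde\varphi(z))-v(x^0)|$ are at most $C\delta$ on the cube. Let $\Sigma$ be the set of Definition 3.3 for $x^0$ and the radius $C\delta$. Its fiber over each $\tilde\varphi(z)$ is nonempty, so we can select a point $\tilde V(z)$ of this fiber semialgebraically. If $V$ vanishes on the cube, take $\tilde V=0$ instead.

Assigning the common faces to one cube each, we obtain a map $\tilde V$ on $X_\Lambda$ with

$$|\tilde V-V|\le C\delta^K. \tag{11}$$

Its complexity at scale $\delta$ is bounded independently of $j$, because $\varphi_j$ has entered only through a polynomial of fixed degree.

*Step 3: two envelopes.* For $\lambda>0$, define $V^\lambda$ componentwise by

$$V^\lambda_\nu(z)=\inf_{z'\in X_\Lambda}\{\tilde V_\nu(z')+\lambda|z-z'|\}.$$

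Each component is $\lambda$-Lipschitz. Suppose that, for some $\beta>0$ and all $z,z'$,

$$|\tilde V_\nu(z)-\tilde V_\nu(z')|\le(\lambda-\varepsilon)|z-z'|+\beta,\qquad\lambda\ge\varepsilon. \tag{12}$$

Then $\tilde V_\nu-\beta\le V_\nu^\lambda\le\tilde V_\nu$, and the infimum may be restricted to $|z'-z|\le\beta/\varepsilon$. We use two values of $\lambda$.

- For $\lambda_1=\ell_j+\varepsilon$, inequalities (10) and (11) give (12) with $\beta=2\delta_{j+1}$.
- For $\lambda_2=\delta^{-K/\gamma}$, we have $|z-z'|^\gamma\le\delta^K(1+\lambda_2|z-z'|)$. The Hölder condition and (11) then give (12) with $\beta=C\delta^K$.

In both cases $\beta/\varepsilon\le\delta$ if $\delta_0$ is small. So both envelopes have bounded complexity at scale $\delta$. For small $\delta_0$, their difference $w=V^{\lambda_2}-V^{\lambda_1}$ satisfies

$$|w|\le C\delta^{1+2\alpha}\le\rho_j,\qquad\operatorname{Lip}w\le C\delta^{-K/\gamma}\le\varepsilon^{-M}.$$

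*Step 4: the next diffeomorphism.* Let $\sigma_j$ be given by Lemma 4.2 for $w$, and put $\varphi_{j+1}=\varphi_j\circ\sigma_j$. The components of

$$V^{\lambda_2}\circ\sigma_j=V^{\lambda_1}\circ\sigma_j+w\circ\sigma_j$$

are Lipschitz with constant

$$\ell_{j+1}=(\ell_j+\varepsilon_j)(1+C\varepsilon_j)+\varepsilon_j.$$

They differ from the components of $v\circ\varphi_{j+1}$ by at most $C\delta^K$. This is at most $\delta_{j+2}/2$ for small $\delta_0$, since $(1+2\alpha)^2<K$. Thus (10) holds for $j+1$.

Clearly $\operatorname{Lip}\varphi_{j+1}\le\ell_{j+1}$. The derivatives of order $i$ of both $\varphi_j$ and $\sigma_j$ are bounded by $C\rho_j^{1-i}$, so the same is true of $\varphi_{j+1}$. Since $(1+2\alpha)(1-\alpha/3)>1+\alpha$, we have $\delta_{j+1}^{1-\alpha/3}\le\rho_j/C$ for small $\delta_0$. This proves (9) for $j+1$.

Finally, $\sum_j\varepsilon_j\to0$ as $\delta_0\to0$, so we can keep all $\ell_j\le1+\eta$. Each smallness requirement on $\delta_0$ is independent of $j$ and $\Lambda$, and the induction is complete.

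*Step 5: the limit.* We have $|\varphi_{j+1}-\varphi_j|\le2\delta_j$. We also have $|\varphi_{j+1}^{-1}-\varphi_j^{-1}|\le\delta_j$, because $\varphi_{j+1}^{-1}=\sigma_j^{-1}\circ\varphi_j^{-1}$. Hence both sequences converge uniformly, and their limits are continuous and inverse to each other.

The limit $\varphi$ of $\varphi_j$ is therefore a homeomorphism preserving the faces, and $|\varphi-\mathrm{id}|\le\eta$ for small $\delta_0$. By (9) and (10), $\varphi$ and all components of $v\circ\varphi$ are $(1+\eta)$-Lipschitz.

By Lemma 4.2,

$$\operatorname{Lip}\varphi_j^{-1}\le\prod_{i<j}\delta_i^{-\alpha(M+1)}\le\delta_j^{-M},$$

while $|\varphi^{-1}-\varphi_j^{-1}|\le2\delta_j$ for small $\delta_0$. If $\delta_{j+1}^{M+1}<|x-x'|\le\delta_j^{M+1}$, it follows that

$$|\varphi^{-1}(x)-\varphi^{-1}(x')|\le5\delta_j\le5|x-x'|^{1/((M+1)(1+2\alpha))}.$$

So $\varphi^{-1}$ is Hölder continuous.

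At stage $j$, the map $w$ vanishes at distance more than $C\delta_j$ from the support of $v\circ\varphi_j$. By induction, $\varphi$ fixes all points at distance more than $C\sum_j\delta_j$ from the support of $v$. This number is at most $\eta$ for small $\delta_0$.

We now fix $\delta_0$, which determines $\Lambda$. Scaling back to $X$ proves the theorem with $L=2\sqrt m\,\Lambda$. ∎

We can now state the reformulation of the MOPEC.

**Theorem 4.4.** *Suppose that (A1)–(A3) hold, and let $\eta\in(0,1]$.*

(i) *There is a constant $L$ with the following property. For every $t\in T$ there is a homeomorphism $\varphi_t$ of $X$, with Hölder continuous inverse, such that*
$$\operatorname{Lip}\varphi_t\le1+\eta,\qquad|\varphi_t-\mathrm{id}|\le\eta,\qquad\operatorname{Lip}(y_t\circ\varphi_t)\le L.$$

(ii) *Put $\Phi(z)=(\varphi_0(z),y_0(\varphi_0(z)))$. The multiobjective program*
$$\min\ f(\Phi(z))\qquad\text{s.t.}\quad z\in X,\quad g(\Phi(z))\le0 \tag{13}$$
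*has Lipschitz data, and $\Phi$ maps its feasible set homeomorphically onto that of (1). The efficient and weakly efficient solutions of the two problems, both local and global, correspond under $\Phi$.*

(iii) *Let $\mathcal N\subset\mathbb R^n$ be an open set containing every point of $X$ near which $y_0$ is not Lipschitz. Then $\varphi_0$ can be chosen to be the identity on $X\setminus\mathcal N$, with a constant $L$ that depends also on $\mathcal N$.*

(iv) *If $T=[0,1]$, there is a Lipschitz homeomorphism of $X\times[0,1]$, mapping each face onto itself, whose composition with $(x,t)\mapsto y_t(x)$ is Lipschitz.*

*Proof.* Parts (i) and (iv) follow from Lemma 3.4 and Theorem 4.3, applied in dimensions $n$ and $n+1$. By Lemma 2.1, $S(x)=\{y_0(x)\}$. So $\Phi$ is a Lipschitz homeomorphism of $X$ onto the graph of $S$ over $X$, and (ii) follows.

For (iii), note that the points near which $y_0$ is not Lipschitz form a compact set. Choose a smooth function $\chi$ that equals $1$ near this set and has compact support in $\mathcal N$. Then $(1-\chi)y_0$ is Lipschitz on $X$, and $v=\chi y_0$ is Hölder continuous.

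We check that $v$ is tame. If $|x-x^0|\le\delta$ and $|v(x)-v(x^0)|\le\delta$, then $|y_0(x)-y_0(x^0)|\le C\delta$, because $y_0-v$ is Lipschitz. Let $\Sigma$ be the set of Definition 3.3 for $y_0$, $x^0$ and the radius $C\delta$. Let $\tilde\chi$ be the affine Taylor polynomial of $\chi$ at $x^0$. The set

$$\{(x,y'):|x-x^0|\le\delta,\ \ |y'-\tilde\chi(x)y|\le C\delta^2\text{ for some }y\text{ with }(x,y)\in\Sigma\}$$

shows that $v$ is tame of order $\min\{K,2\}$. Apply Theorem 4.3 to $v$, after decreasing $\eta$ below the distance from the support of $\chi$ to the complement of $\mathcal N$. Both $v\circ\varphi$ and $(y_0-v)\circ\varphi$ are then Lipschitz. ∎

**Remark 2.** The inverse of $\varphi_0$ cannot be Lipschitz unless $y_0$ is. Problem (13) may therefore have stationary points that do not come from stationary points of (1). In the situation of (iii), such points lie in the closure of $\mathcal N$. In (i) we do not assert that $\varphi_t$ is continuous in $t$; the joint statement is (iv).

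## 5. Consequences and examples

For a strongly monotone follower, Hölder continuity with exponent $\frac12$ gives $\varepsilon$-nets of the graph with $O(\varepsilon^{-2n})$ points. Theorem 4.4 gives the optimal order.

**Corollary 5.1.** *Let (A1)–(A3) hold. There is $C$ such that, for all $t\in T$ and $\varepsilon\in(0,1]$, the graph of $y_t$ has $n$-dimensional Hausdorff measure at most $C$ and contains an $\varepsilon$-net of at most $C\varepsilon^{-n}$ points. For $t=0$, the values of $f$ and $g$ at any feasible point of (1) are within $O(\varepsilon)$ of their values at a point of the net. The net does not depend on $f$ or $g$.*

*Proof.* The graph is the image of $X$ under a map with Lipschitz constant at most $L+2$. Take the image of a uniform grid. ∎

Probability-one homotopy methods use a rank condition and Sard's theorem to obtain a path. For equations in the response, the Lipschitz parametrization can take their place.

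**Corollary 5.2.** *Let (A1)–(A3) hold with $T=[0,1]$, and let $H:\mathbb R^{n+m+1}\to\mathbb R^n$ be locally Lipschitz. For almost every $b\in\mathbb R^n$, the set*

$$\mathcal P_b=\{(x,y_t(x),t):x\in X,\ t\in[0,1],\ H(x,y_t(x),t)=b\}$$

*has finite length. Suppose, for such a $b$, that $\mathcal P_b$ has no point with $x\in\partial X$ and that $x\mapsto H(x,y_1(x),1)$ has nonzero degree at $b$. Then $\mathcal P_b$ contains a curve of finite length joining $t=1$ to $t=0$.*

*Proof.* By Theorem 4.4(iv), the set of all points $(x,y_t(x),t)$ is the image of $[0,1]^{n+1}$ under a Lipschitz map $\Psi$. By the coarea formula [7], almost every level set of $H\circ\Psi$ has finite length, and so does its image $\mathcal P_b$.

The Leray–Schauder continuation theorem [13] gives a compact connected subset of $\mathcal P_b$ that meets both $t=1$ and $t=0$. A compact connected set of finite length is arcwise connected [6], and every arc in it has finite length. ∎

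Theorem 4.3 also applies outside optimization. The next result extends to several parameters the existence of the Lipschitz reparametrization in [20], under a slightly stronger smoothness assumption.

**Corollary 5.3.** *Let $\Psi$ be a semialgebraic map on a set $Z$, Hölder continuous with exponent $\gamma\in(0,1]$, and let $c:X\to Z$ be of class $C^k$ with $k\gamma>1$. Then $\Psi\circ c\circ\varphi$ is Lipschitz for some Lipschitz homeomorphism $\varphi$ of $X$.*

*In particular, consider a monic complex polynomial of degree $d$ whose coefficients are $C^k$ functions on $X$, with $k>d$. Its unordered tuple of roots becomes Lipschitz, in the optimal matching distance, after such a change of variable.*

*Proof.* The map $\Psi\circ c$ is Hölder continuous. Let $\tilde c$ be the Taylor polynomial of $c$ at $x^0$. The sets

$$\{(x,\Psi(c')):x\in X,\ |x-x^0|\le\delta,\ c'\in Z,\ |c'-\tilde c(x)|\le C\delta^k\}$$

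show that $\Psi\circ c$ is tame of order $k\gamma$, so Theorem 4.3 applies.

On bounded sets of coefficients, the tuple of roots is Hölder continuous with exponent $1/d$. Compose it with Almgren's bi-Lipschitz embedding [3]. This embedding sorts finitely many linear projections of the roots, so the composition is semialgebraic. ∎

The first two examples use the strongly monotone follower with $m=2$ and

$$F=(y_1,\ y_2+1)^T,\qquad G=(\alpha y_1-\beta-y_2,\ \ \beta-\alpha y_1-y_2,\ \ |y|^2-4)^T, \tag{14}$$

where $\alpha=\alpha(x)\in[0,1]$ and $\beta=\beta(x)\in[-1,1]$. Here subscripts on $y$ denote components. The point $(0,\frac32)$ is strictly feasible. If $\alpha>0$ and $|\beta|\le\alpha^2$, the response is $y=(\beta/\alpha,0)$, with multipliers $u_{1,2}=\frac12(1\mp\beta/\alpha^2)$ and $u_3=0$.

**Example 5.4** (a change of variable)**.** Let $n=2$, $\alpha=x_1$ and $\beta=x_2$. Then $y_1=x_2/x_1$ in the cusp $x_2\le x_1^2$, so the response is not Lipschitz, as in [24]. Outside the cusp,

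$$y=\frac{\big(x_1(1+x_2),\ x_2-x_1^2\big)}{1+x_1^2}.$$

Put $z_1=x_1$ and $z_2=x_2+y_1$. The cusp opens into the region $z_2\le z_1+z_1^2$, where $y_1=z_2/(1+z_1)$. On both regions, $x$ and $y$ are rational functions of $z$ without poles, so they are Lipschitz in $z$. Dividing $z_2$ by $1+2z_1/(1+z_1^2)$ gives a homeomorphism of the square.

**Example 5.5** (the smoothness threshold)**.** Let $n=1$ and let $q\ge2$ be an integer. In (14), take $\alpha=x^q$ and $\beta=\frac12x^{2q}\sin(x^{-q})$. The proof of Proposition 2.2(a) gives (A2) with $\gamma_1=1$ and $\gamma_2=\frac12$. The maps $F$ and $\nabla_yG$ are polynomial, and $G\in C^k$ for all $k<2q/(q+1)$. However, $y_1=\frac12x^q\sin(x^{-q})$ has infinite variation, so no homeomorphism makes it Lipschitz. Thus the conclusion can fail with $k_2\gamma_2$ arbitrarily close to $1$ from below.

The follower $F=y^3-(x^q\sin x^{-q})^3$, $G=y^2-4$, for which $\gamma_1=\frac13$, shows the same for $k_1\gamma_1$.

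**Example 5.6** (no $C^1$ parametrization)**.** Let $A\subset(0,1)$ be a Cantor set of positive measure. In each bounded gap of $A$, place a smooth compactly supported function with a simple zero at the midpoint. Scale these functions so that their sum $\beta$ is $C^\infty$ and $|\beta|\le1$. The follower $F=y-\beta(x)$, $G=(-y,\ y-2)^T$ is strongly monotone and has the response $y(x)=\max\{\beta(x),0\}$.

Suppose that a homeomorphism $\varphi$ of $[0,1]$ and the map $y\circ\varphi$ are both $C^1$. At the preimage of a midpoint, the one-sided derivatives of $y\circ\varphi$ are $0$ and $(\beta'\circ\varphi)\varphi'$. Hence $\varphi'=0$ there. Every point of $A$ is a limit of midpoints, so $\varphi'=0$ on $\varphi^{-1}(A)$. Then the measure of $A$ equals $\int_{\varphi^{-1}(A)}|\varphi'|=0$, a contradiction. So Lipschitz continuity in Theorem 4.4 cannot be improved to $C^1$, even for $C^\infty$ data.

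## 6. Conclusion

Under convexity, boundedness, Slater's condition, Hölder stability and the smoothness condition (A3), a MOPEC is equivalent to a Lipschitz multiobjective program, for any number of leader variables and without a rank condition. When the stability holds for all $t\in[0,1]$, the Lipschitz constants remain bounded along the smoothing homotopy. Examples 5.5 and 5.6 show that the threshold in (A3) cannot be lowered and that the parametrization need not be $C^1$.

We have not treated the borderline case $k_i\gamma_i=1$, nor the efficient computation of the change of variable. The K-K-T homotopy of [29] involves derivatives of the response and is not covered by Corollary 5.2. Its convergence without a rank condition is a natural next question.
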